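# On Accelerated Segment Averaging for Least Squares with Black-Box L₁ Terms

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang and Sun accelerate $L_1$-regularized least squares after averaging the penalty over a small cube. The two constants in their analysis are both traces: the mean squared norm $M$ of the inputs, and the total weight $W$ of the absolute values in the penalty. We ask what rate these constants allow, and whether the averaging needs a formula for the penalty. The objective is a smooth convex loss plus any sum of Lipschitz convex ridge functions, observed only through its values and subgradients. We show that $n$ rounds of about $\sqrt n$ parallel queries give error $\tilde O(MD^2/n^3+WD/n^{3/2})$ in every dimension, where $D$ bounds the norm of a minimizer. Classical smoothing needs the formula and gives $O(MD^2/n^2+WD/n)$. A lower bound for randomized algorithms with bounded queries shows that both new exponents are optimal.**

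## I. Introduction

Absolute values enter regression through penalties, as in the Lasso [2] and total variation, and through losses, as in least absolute deviations, quantile regression and support vector machines. In each case the non-smooth term is a *ridge sum* $\sum_i\varphi_i(\langle a_i,\theta\rangle)$, with every $\varphi_i$ convex and 1-Lipschitz. Its natural size is $W=\sum_i\|a_i\|$. For an empirical average of 1-Lipschitz losses, $W$ is the mean norm of the inputs.

Methods for such terms are of two kinds. The first kind uses the formula. Proximal methods [9] do so, and so does Nesterov's smoothing [8], which reaches accuracy $\varepsilon$ in $O(WD/\varepsilon)$ iterations. The second kind sees only values and subgradients. For general Lipschitz convex functions in high dimension, it needs order $\varepsilon^{-2}$ queries [3]. It needs that many rounds even when queries are made in parallel [4], [5].

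Zhang and Sun [1] minimize $\frac12\mathbb E(y-\langle\theta,x\rangle)^2+\|\theta\|_1$. They replace $\|\theta\|_1$ by its average $h(\theta,\delta)$ over a cube of half-width $\delta$ and run an accelerated scheme. Their bound is $O(\ln n/\sqrt n)$, even with the noise switched off.

Two features of their construction go unused. First, the average over the cube equals the average over its diagonal:
$$h(\theta,\delta)=\frac12\int_{-1}^1\|\theta+t\delta\mathbf 1\|_1\,dt .$$
One segment therefore smooths all the kinks at once. Second, their constant $M\ge\mathbb E\|x\|^2$ bounds the trace of the Hessian, although it is used only to bound the largest eigenvalue. Likewise, the Hessian of $h$ has trace at most $W/\delta$, with $W=d$.

This suggests a question. *Can a smoothing segment be found from subgradients alone, and what is the best rate in terms of these traces?*

We answer both parts. For $M=0$ and $W=D=1$, the result compares with the standard bounds as follows.

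| Method | Access | Rounds | Total queries |
|---|---|---|---|
| Subgradient method [3] | black box | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| Randomized smoothing [6] | black box | $d^{1/4}\varepsilon^{-1}$ | $\varepsilon^{-2}+d^{1/4}\varepsilon^{-1}$ |
| Nesterov's smoothing [8] | formula | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |
| **Corollary 2.4** | black box | $\tilde O(\varepsilon^{-2/3})$ | $\tilde O(\varepsilon^{-1})$ |
| **Theorem 2.5** | black box | $\Omega(\varepsilon^{-2/3})$ | $\Omega(\varepsilon^{-2/3})$ |

Section II gives the algorithm and the two bounds. Section III relates them to earlier work and states what remains open. The proofs are in the Appendix.

## II. The Algorithm

We minimize over $\mathbb R^d$ the function
$$f(\theta)=g(\theta)+\sum_{i=1}^m\varphi_i(\langle a_i,\theta\rangle).\tag{1}$$
Write $\|\cdot\|$ for the Euclidean norm, $\|v\|_H^2=v^\top Hv$ and $\|Av\|_1=\sum_i|\langle a_i,v\rangle|$. The assumptions are these.

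(a) $g$ is convex and differentiable. For some $H\succeq0$ with $\operatorname{tr}H\le M$, and all $\theta,\theta',v$,
$$\langle\nabla g(\theta)-\nabla g(\theta'),v\rangle\le\|\theta-\theta'\|_H\|v\|_H .$$

(b) Each $\varphi_i$ is convex and 1-Lipschitz, and $\sum_i\|a_i\|\le W$.

(c) $f$ attains its global minimum $f^*$ at a point $\theta^*$ with $\|\theta^*\|\le D$.

(d) A query at $\theta$ returns $f(\theta)$ and a subgradient $f'(\theta)$. A *round* is a batch of queries, all chosen before any of them is answered.

The objective of [1] is the case $H=\mathbb E\,xx^\top$, $a_i=e_i$, $\varphi_i=|\cdot|$. The algorithm is given $D$ and nothing else about (1).

The analysis uses truncated versions of $M$ and $W$. Let $\mathcal X_n=\{X:0\preceq X\preceq I,\ \operatorname{tr}X\le n\}$, and put
$$M_n=\max_{X\in\mathcal X_n}\operatorname{tr}(HX)\le M,\qquad W_n=\max_{X\in\mathcal X_n}\sum_i\sqrt{a_i^\top Xa_i}\le W .$$
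Taking $X$ of rank one shows that $\|v\|_H^2\le M_n\|v\|^2$ and $\|Av\|_1\le W_n\|v\|$.

### A. The accelerated algorithm with segment averaging

From now on $\delta$ is a vector. For an integer $T\ge1$, set $t_j=(2j-1-T)/T$ and
$$h_T(\theta,\delta)=\frac1T\sum_{j=1}^Tf(\theta+t_j\delta).$$
This function is convex in $\theta$, and one round of $T$ queries gives a subgradient of it. To measure its smoothness, define
$$\omega(\theta;v)=f(\theta+v)+f(\theta-v)-2f(\theta),\qquad \kappa(w,s)=\frac{w^2}{|w|+|s|},$$
with $\kappa(0,0)=0$.

*Theorem 2.1:* For all $\theta,\delta,v$, we have $\omega(\theta;v)\le\|v\|_H^2+2\|Av\|_1$ and
$$\frac1T\sum_{j=1}^T\omega(\theta+t_j\delta;v)\le\|v\|_H^2+\frac2T\|Av\|_1+3\sum_i\kappa\big(\langle a_i,v\rangle,\langle a_i,\delta\rangle\big).\tag{2}$$

So the $i$-th term is smoothed once $|\langle a_i,\delta\rangle|$ is large compared with $|\langle a_i,v\rangle|$. The $a_i$ are unknown, but this can be arranged on average by adding each step $v$ to $\delta$ with a random sign.

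Fix $n\ge2$. Let
$$\alpha=\frac1{n+1},\quad\beta=\frac D{n^{3/2}},\quad\tau=\frac{n\beta}2,\quad K=\lceil5n(1+\ln n)\rceil,\quad S=\lceil3\log_2n\rceil,$$
and let $\gamma$ be the Gaussian measure $N(0,\tau^2I)$.

---

**Algorithm 1** Accelerated segment averaging.

Query the origin and set $\Delta=D\|f'(0)\|$. If $\Delta=0$, return the origin. Otherwise run the following stage $S$ times, and return the queried point $\hat\theta$ with the smallest value of $f$.

1. Let $\theta^{ag}$ be the best point queried so far. Set $\delta=0$, $U=\{0\}$ and $C=\mathbb R^d$.
2. Let $z$ be the centroid of $\gamma$ restricted to $C$, and put $\theta^{md}=(1-\alpha)\theta^{ag}+\alpha z$.
3. Query the $T$ points $\theta^{md}+t_j\delta$. Let $p$ be the mean of their subgradients, and $q$ the projection of $p$ onto $U^\perp$.
4. If
$$\langle p,\theta^{md}-\theta^{ag}\rangle-\beta\|q\|\le-\frac{\Delta}{2n},\tag{3}$$
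make a *descent step*. Put $v=-\beta q/\|q\|$, or $v=0$ if $q=0$. Draw an independent uniform sign $\xi$, and set
$$\theta^{ag}\leftarrow\theta^{md}+v,\qquad\delta\leftarrow\delta+\xi v,\qquad U\leftarrow U+\operatorname{span}(v).$$
5. If (3) fails, make a *cut*: $C\leftarrow C\cap\{\theta:\langle p,\theta-z\rangle\le0\}$.
6. If the stage has had fewer than $n$ descent steps and fewer than $K$ cuts, go to step 2. Otherwise query the $T$ points $\theta^{ag}+t_j\delta$, halve $\Delta$, and end the stage.

---

Step 2 is the coupling used in [1], with the long gradient step replaced by a centre of gravity [11]. The choice between a descent step and a cut follows the pattern of bundle methods; see [10] for accelerated ones.

The descent steps are mutually orthogonal, so their total curvature cost is a trace. A cut occurs only when the part of $p$ outside $U$ is too small to pay for a descent step. Since $\dim U\le n$, about $n\ln n$ such cuts suffice, whatever $d$ is.

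### B. The Convergence Rate

The last term of (2) is controlled by a discrete local-time estimate.

*Lemma 2.2:* Let $\xi_1,\dots,\xi_n$ be independent uniform signs, and let $w_k$ be a real function of $\xi_1,\dots,\xi_{k-1}$. Put $s_k=\sum_{l\le k}\xi_lw_l$ and $\nu=(\mathbb E\sum_kw_k^2)^{1/2}$. Then
$$\mathbb E\sum_{k=1}^n\kappa(w_k,s_{k-1})\le(3+2\ln n)\,\nu .$$

This leads to the main result.

*Theorem 2.3:* Under (a)–(d), Algorithm 1 uses at most $1+S(n+K)=O(n\ln^2n)$ rounds of at most $T$ queries. All queries have norm $O(D\sqrt{\ln n})$, and
$$\mathbb Ef(\hat\theta)-f^*\le(S+1)\left[\frac{16M_nD^2}{n^3}+\Big(43+24\ln n+\frac{4\sqrt n}T\Big)\frac{W_nD}{n^{3/2}}\right].\tag{4}$$

Up to logarithms, the non-smooth term in (4) falls in proportion to $1/T$ until $T\approx\sqrt n$. Choosing $n$ and $T$ for a target accuracy gives the following.

*Corollary 2.4:* Let $\varepsilon>0$ and
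$$n_0=2+\Big(\frac{MD^2}\varepsilon\Big)^{1/3}+\Big(\frac{WD}\varepsilon\Big)^{2/3}.$$
Expected error $\varepsilon$ is reached in $O(n_0\ln^4n_0)$ rounds, with $O\big((n_0+WD/\varepsilon)\ln^4n_0\big)$ queries in total. The constants do not depend on $d$ or $m$.

The number of rounds is optimal up to the logarithms, however large the batches are.

*Theorem 2.5:* Fix $M,W\ge0$, $D,\rho>0$ and integers $R,N\ge1$, and let $d$ be sufficiently large. Consider a randomized algorithm that makes at most $N$ queries in $R$ rounds, and whose queries and output $\hat\theta$ have norm at most $\rho$. There is an instance satisfying (a)–(d) on which
$$\mathbb Ef(\hat\theta)-f^*\ge\frac{MD^2}{32(R+1)^3}+\frac{WD}{6(R+1)^{3/2}} .$$

## III. Comparisons with related work

Theorem 2.3 also covers bounds stated in terms of operator norms. Let $L=\|H\|$ and $G=\max_{\|v\|=1}\|Av\|_1$. Clearly $M_n\le nL$. For $X\in\mathcal X_n$ and a standard Gaussian vector $\zeta$,
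$$\sum_i\sqrt{a_i^\top Xa_i}=\sqrt{\pi/2}\;\mathbb E\|AX^{1/2}\zeta\|_1\le G\sqrt{\pi n/2}.$$
With $T=\lceil\sqrt n\rceil$, the bound (4) is therefore also $\tilde O(LD^2/n^2+GD/n)$. For the penalty $\|\theta\|_1$ of [1], this recovers the rate of Nesterov's smoothing without knowledge of the basis. The exponent $3/2$ takes over when $n\gtrsim(W/G)^2$.

The closest black-box results use randomized smoothing. Duchi, Bartlett and Wainwright [6] average over an isotropic neighbourhood and obtain order $d^{1/4}/\varepsilon$ rounds. Diakonikolas and Guzmán [7] replace the dimension factor by one governed by the mean width of the subgradients near a minimizer. Both bounds remain of order at least $1/\varepsilon$ in rounds and $1/\varepsilon^2$ in queries. Bubeck et al. [5] obtain $\tilde O(d^{1/3}\varepsilon^{-2/3})$ rounds for all Lipschitz convex functions. For ridge sums, Corollary 2.4 attains the same power of $\varepsilon$ with no dimension factor.

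The exponents $2/3$ and $1/3$ have appeared with stronger oracles or for narrower classes:

- Karmarkar, O'Carroll and Sidford [15] solve several bilinear problems with $\tilde O(\varepsilon^{-2/3})$ matrix–vector products.
- Carmon et al. [16] reach the same exponent with a ball optimization oracle, implemented by linear system solves.
- Liu et al. [17] obtain the exponent $1/3$ for quadratics whose Hessian has bounded trace.
- Ouyang [18] obtains a cubic rate for quadratics on the $L_1$ ball.

Algorithm 1 has no access to $A$ or $H$, and $g$ need not be quadratic.

Bullins et al. [19] study Lipschitz problems in which the feasible set and the set of subgradients are not dual to each other. The term $WD/n$ that (4) gives for $T=1$ is an effect of that type, and it needs no smoothing. The contribution here is the optimal number of rounds, reached with the same total number of queries up to logarithms. The proof of Theorem 2.5 adapts the standard chain construction, as in [14], to trace constraints.

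The result has three limitations. First, the oracle is exact, so (4) does not improve the statistical error of learning from noisy samples. Second, only oracle calls are counted. The algorithm stores $O(n\ln n)$ vectors and uses exact centroids of log-concave measures, which reduce to integrals in dimension at most $K$; approximate centroids are not analysed. Third, the total number of queries is not settled. For $M=0$, it lies between $(WD/\varepsilon)^{2/3}$ and $\tilde O(WD/\varepsilon)$.

## Appendix

### A. Proof of Theorem 2.1

By (a),
$$g(\theta+v)+g(\theta-v)-2g(\theta)=\int_0^1\langle\nabla g(\theta+tv)-\nabla g(\theta-tv),v\rangle\,dt\le\|v\|_H^2 .$$
The first claim follows because each $\varphi_i$ is 1-Lipschitz.

Now let $\varphi$ be convex and 1-Lipschitz. Its second derivative is a nonnegative measure of mass at most 2, and
$$\varphi(r+w)+\varphi(r-w)-2\varphi(r)=\int(|w|-|r-b|)_+\,\varphi''(db).$$
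Fix $b$. The function $x\mapsto(|w|-|x-b|)_+$ has maximum $|w|$ and integral $w^2$, and its superlevel sets are intervals.

For $s\ne0$, the points $r+t_js$ have spacing $2|s|/T$. An interval of length $\ell$ thus contains at most $1+\ell T/(2|s|)$ of them. Integrating over the levels, and also using the trivial bound $|w|$, gives
$$\frac1T\sum_j(|w|-|r+t_js-b|)_+\le\frac{|w|}T+\min\Big\{|w|,\frac{w^2}{2|s|}\Big\}\le\frac{|w|}T+\frac32\kappa(w,s).$$
The last step uses $\max\{|w|,2|s|\}\ge\frac23(|w|+|s|)$. The final bound also holds for $s=0$.

Take $r=\langle a_i,\theta\rangle$, $w=\langle a_i,v\rangle$ and $s=\langle a_i,\delta\rangle$. Integrating against $\varphi_i''$ and summing over $i$ proves (2). ∎

### B. Proof of Lemma 2.2

We may assume $\nu>0$. Let $c=\nu/n$, and define $\Phi$ by $\Phi(0)=\Phi'(0)=0$ and $\Phi''(x)=1/(|x|+c)$. Then $\Phi(x)\le|x|\ln(1+|x|/c)$, and
$$\Phi(s+w)+\Phi(s-w)-2\Phi(s)\ge\frac{w^2}{|w|+|s|+c}\ge\kappa(w,s)-c .$$
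At $(w,s)=(w_k,s_{k-1})$, the left side is twice the conditional mean of $\Phi(s_k)-\Phi(s_{k-1})$. Hence
$$\mathbb E\sum_k\kappa(w_k,s_{k-1})\le\nu+2\,\mathbb E\Phi(s_n).$$
The variable $Y=|s_n|/\nu$ has $\mathbb EY^2=1$, and $\ln(1+nY)\le\ln n+Y$. Therefore $\mathbb E\Phi(s_n)\le\nu(\ln n+1)$. ∎

### C. Proof of Theorem 2.3

We use two published inequalities.

- *Grünbaum's inequality for log-concave densities* [12]. Every half-space containing the centroid of a log-concave probability density has probability at least $1/e$. So a cut with $p\ne0$ keeps a fraction between $1/e$ and $1-1/e$ of $\gamma(C)$.
- *Šidák's inequality* [13]. Centred jointly Gaussian variables $Y_k$ satisfy $\mathbb P(|Y_k|\le c_k\ \forall k)\ge\prod_k\mathbb P(|Y_k|\le c_k)$.

Since $f(\theta^*-v)\ge f^*$, Theorem 2.1 gives
$$f(\theta^*+v)-f^*\le\omega(\theta^*;v)\le\|v\|_H^2+2\|Av\|_1.\tag{5}$$

In Steps 1–3 we fix one stage and condition on the earlier ones. Let $\theta^-$ and $\theta^+$ be the best queried points at its start and at its end.

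**Step 1: consequences of orthogonality.** Let $v_k$ and $\xi_k$ be the vector and the sign of the $k$-th descent step. If the stage ends before that step, put $v_k=0$ and let $\xi_k$ be an unused independent sign. Then $v_k$ is a function of $\xi_1,\dots,\xi_{k-1}$, and $\delta_k=\sum_{l\le k}\xi_lv_l$ is a martingale.

The nonzero $v_k$ are orthogonal and have length $\beta$. So the matrix $\beta^{-2}\sum_kv_kv_k^\top$ lies in $\mathcal X_n$, and so does its expectation. On every sample path,
$$\sum_k\|v_k\|_H^2\le M_n\beta^2,\qquad\Big(\sum_k\|Av_k\|_1^2\Big)^{1/2}\le\sum_i\Big(\sum_k\langle a_i,v_k\rangle^2\Big)^{1/2}\le W_n\beta,\tag{6}$$
where the middle inequality is Minkowski's. The numbers $\nu_i=(\mathbb E\sum_k\langle a_i,v_k\rangle^2)^{1/2}$ satisfy $\sum_i\nu_i\le W_n\beta$. Doob's $L^2$ inequality then gives
$$\mathbb E\max_k\|\delta_k\|_H^2\le4M_n\beta^2,\qquad\mathbb E\max_k\|A\delta_k\|_1\le2\sum_i\nu_i\le2W_n\beta.\tag{7}$$

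**Step 2: stages that end with $n$ descent steps.** At the $k$-th descent step, write $y_j=\theta^{md}+t_j\delta_{k-1}$ and
$$\ell_k=\frac1T\sum_jt_j\langle f'(y_j),v_k\rangle,\qquad c_k=\frac1T\sum_j\omega(y_j;2v_k).$$
Both are defined as zero if the step does not occur.

After the update, the nodes of the segment are $y_j+(1+\xi_kt_j)v_k$, with $0\le1+\xi_kt_j\le2$. Convexity gives
$$f(y+w)\le f(y)+\langle f'(y),w\rangle+\omega(y;w).$$
It also shows that $\omega(y;\lambda v)$ is nondecreasing in $\lambda\ge0$. Since $\langle p,v_k\rangle=-\beta\|q\|$, we get
$$h_T(\theta^{md}+v_k,\delta_k)\le h_T(\theta^{md},\delta_{k-1})-\beta\|q\|+\xi_k\ell_k+c_k .$$
Before the update, convexity gives
$$h_T(\theta^{md},\delta_{k-1})\le h_T(\theta^{ag},\delta_{k-1})+\langle p,\theta^{md}-\theta^{ag}\rangle .$$
By (3), the step therefore increases $h_T(\theta^{ag},\delta)$ by at most $-\Delta/(2n)+\xi_k\ell_k+c_k$.

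Cuts leave $h_T(\theta^{ag},\delta)$ unchanged. Its initial value is $f(\theta^-)$, and its final value is an average of queried values. After $n$ descent steps, then,
$$f(\theta^+)\le f(\theta^-)-\frac\Delta2+E_1,\qquad E_1=\Big|\sum_k\xi_k\ell_k\Big|+\sum_kc_k.\tag{8}$$

We bound $\mathbb EE_1$ over all sample paths, however the stage ends. Use (2), the inequality $\kappa(2w,s)\le4\kappa(w,s)$, (6), and Lemma 2.2 for each $i$. This gives
$$\mathbb E\sum_kc_k\le4M_n\beta^2+\frac{4\sqrt n}TW_n\beta+12(3+2\ln n)W_n\beta .$$
Every subgradient of $f$ has the form $\nabla g+\sum_i\sigma_ia_i$ with $|\sigma_i|\le1$. Together with $\sum_jt_j=0$ and (a), this yields
$$|\ell_k|\le\|Av_k\|_1+\|\delta_{k-1}\|_H\|v_k\|_H .$$
Each $\ell_k$ is determined before $\xi_k$ is drawn. By (6) and (7),
$$\mathbb E\Big|\sum_k\xi_k\ell_k\Big|\le\Big(\mathbb E\sum_k\ell_k^2\Big)^{1/2}\le W_n\beta+2M_n\beta^2 .$$
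Hence
$$\mathbb EE_1\le6M_n\beta^2+\big(37+24\ln n+4\sqrt n/T\big)W_n\beta.\tag{9}$$

**Step 3: stages that end with $K$ cuts.** Define
$$E_2=\max_{0\le k\le n}\ \max_{\|u\|\le\beta}\ h_T(\theta^*+u,\delta_k)-f^*\ge0 .$$
By (5),
$$E_2\le2M_n\beta^2+2W_n\beta+2\max_k\|\delta_k\|_H^2+2\max_k\|A\delta_k\|_1 .$$
So (7) gives
$$\mathbb EE_2\le10M_n\beta^2+6W_n\beta.\tag{10}$$
We claim that on every sample path with $K$ cuts,
$$f(\theta^+)\le f^*+\frac\Delta2+E_2.\tag{11}$$

Fix such a path and suppose that (11) fails. Then $h_T(\theta^{md},\delta)>f^*+\Delta/2+E_2$ at every cut, because this is an average of queried values. For $\|u\|\le\beta$, it follows that
$$\langle p,\theta^{md}-\theta^*-u\rangle\ge h_T(\theta^{md},\delta)-h_T(\theta^*+u,\delta)>\Delta/2 .$$
We also have $z-\theta^{md}=n(\theta^{md}-\theta^{ag})$. The failure of (3) therefore gives
$$\langle p,z-\theta^{md}\rangle>2\tau\|q\|-\Delta/2 .$$
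Adding the two inequalities, we obtain
$$\langle p,z-\theta^*-u\rangle>2\tau\|q\|.\tag{12}$$
In particular $p\ne0$ at every cut, so the final set $C$ has $\gamma(C)\le(1-1/e)^K$.

We now bound $\gamma(C)$ from below. Let $U$ be the final subspace, and let $q_1,\dots,q_K$ be the vectors $q$ at the cuts. Define the symmetric set
$$B=\big\{u+u':\ u\in U,\ \|u\|\le\beta,\ u'\in U^\perp,\ |\langle q_k,u'\rangle|\le2\tau\|q_k\|\ \ \forall k\big\}.$$
At every cut, $p-q$ lies in $U$. Thus $\langle p,u'\rangle=\langle q,u'\rangle$ for $u'\in U^\perp$, and (12) shows that $\theta^*+B\subset C$.

Under $\gamma$, the components $u$ and $u'$ are independent. Each coordinate of $u$ in an orthonormal basis of $U$ lies in $[-\beta/\sqrt n,\beta/\sqrt n]$ with probability at least $n^{-3/2}$. This holds because $\beta/(\tau\sqrt n)=2n^{-3/2}\le2^{-1/2}$, and the standard normal density exceeds $1/4$ on $[-2^{-1/2},2^{-1/2}]$.

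Each of the $K$ conditions on $u'$ has probability at least $0.95$. Since $\dim U\le n$, Šidák's inequality gives $\gamma(B)\ge n^{-3n/2}\,0.95^K$. By the symmetry of $B$,
$$\gamma(\theta^*+B)=e^{-\|\theta^*\|^2/(2\tau^2)}\int_B\cosh\big(\langle\theta^*,x\rangle/\tau^2\big)\,d\gamma(x)\ge e^{-2n}\gamma(B).$$
Compare the two bounds on $\gamma(C)$. As $\ln\frac{0.95}{1-1/e}>0.4$, they imply $0.4K\le2n+1.5\,n\ln n$. This contradicts the choice of $K$ and proves (11).

**Step 4: combining the stages.** Every stage satisfies (8) or (11). In both cases,
$$\big(f(\theta^+)-f^*-\Delta/2\big)_+\le\big(f(\theta^-)-f^*-\Delta\big)_++E_1+E_2 .$$
By (9) and (10), $\mathbb E(E_1+E_2)$ is at most the bracket in (4), which we call $\mathcal E$. The initial value $\Delta_0=D\|f'(0)\|$ is at least $f(0)-f^*$. Therefore
$$\mathbb Ef(\hat\theta)-f^*\le2^{-S}\Delta_0+S\mathcal E .$$
Put $w=Df'(0)/\|f'(0)\|$. Convexity and (5) give
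$$\Delta_0\le f(w)-f(0)\le f(w)-f^*\le4M_nD^2+4W_nD .$$
Since $2^{-S}\le n^{-3}$, we have $2^{-S}\Delta_0\le\mathcal E$. This proves (4).

**Step 5: rounds and query norms.** A stage has at most $n+K-1$ rounds in step 3 and one in step 6. This gives the stated count.

At all times $\gamma(C)\ge e^{-K}$. For a unit vector $u$ and $\lambda>0$,  Jensen's inequality gives $e^{\lambda\langle u,z\rangle}\le e^{K+\lambda^2\tau^2/2}$. Optimizing over $\lambda$ shows that $\|z\|\le\tau\sqrt{2K}$.

Within a stage, the descent steps have total length at most $n\beta$, and $\|\delta\|\le\sqrt n\,\beta$. All other moves are convex combinations with $z$. So every query has norm at most $\tau\sqrt{2K}+2Sn\beta=O(D\sqrt{\ln n})$. ∎

### D. Proof of Corollary 2.4

Take $T=\max\{1,\lceil WD/(\varepsilon n_0)\rceil\}$. For $n\ge n_0$, each of $MD^2/n^3$, $WD/n^{3/2}$ and $WD/(nT)$ is at most $\varepsilon n_0/n$. The right side of (4) is then $O(\varepsilon n_0\ln^2n/n)$.

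This is at most $\varepsilon$ for $n=\lceil c\,n_0\ln^2n_0\rceil$, where $c$ is a large absolute constant. The number of rounds is $O(n\ln^2n)=O(n_0\ln^4n_0)$. The bound on the queries follows from $n_0T\le n_0+WD/\varepsilon$. ∎

### E. Proof of Theorem 2.5

Let $m=R+1$, $b=D/\sqrt m$ and $\eta=b/(4m)$. Let $u_1,\dots,u_m$ be a uniformly random orthonormal family in $\mathbb R^d$, and put $u_0=0$. Define
$$r_1(\theta)=\langle u_1,\theta\rangle-b,\qquad r_i(\theta)=\langle u_i-u_{i-1},\theta\rangle\quad(i\ge2),$$
$$\chi(r)=\frac M{4m}(|r|-\eta)_+^2+\frac W{\sqrt2\,m}(|r|-\eta)_+,\qquad f=\sum_{i=1}^m\chi(r_i).$$
The oracle forms its subgradient from the right derivative of $\chi$.

The squared terms satisfy (a) with
$$H=\frac M{2m}\sum_i(u_i-u_{i-1})(u_i-u_{i-1})^\top,$$
whose trace is at most $M$. The other terms satisfy (b) with $a_i=W(u_i-u_{i-1})/(\sqrt2\,m)$. The point $b\sum_iu_i$ has norm $D$ and attains $f^*=0$.

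Consider a modified run in which round $k$ is answered using only $\sum_{i\le k}\chi(r_i)$. Regard the output as a point of round $m$. The points of round $k$ then depend only on the algorithm's random seed and on $u_1,\dots,u_{k-1}$.

Given these, each $u_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension $d-k+1$. Consider the event that $|\langle u_i,\theta\rangle|<\eta/2$ for every $k$, every point $\theta$ of round $k$, and every $i\ge k$. By Chebyshev's inequality and a union bound, it fails with probability at most
$$\frac{4(N+1)m\rho^2}{\eta^2(d-m+1)} .$$
This is at most $1/2$ for large $d$.

On this event, $|r_i(\theta)|<\eta$ whenever $\theta$ belongs to round $k$ and $i>k$. The omitted terms vanish near those points. By induction on $k$, the modified run equals the true run.

On the same event,
$$\sum_i|r_i(\hat\theta)|\ge|\langle u_m,\hat\theta\rangle-b|\ge b-\eta/2 .$$
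The mean of the $|r_i(\hat\theta)|$ is thus at least $\eta+b/(2m)$. Jensen's inequality gives
$$f(\hat\theta)\ge m\,\chi\Big(\eta+\frac b{2m}\Big)=\frac{MD^2}{16m^3}+\frac{WD}{2\sqrt2\,m^{3/2}} .$$
Since $f\ge0$ everywhere, the expected error is at least half of this. Some fixed family $u_1,\dots,u_m$ therefore satisfies the stated bound. ∎
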